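# A Short Proof of Near-Optimality for Matrix-wise $\ell_0$-constrained Nonnegative Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm Salmon of Nadisic, Cohen, Vandaele and Gillis tackles nonnegative least squares problems in which all columns of the solution share one budget of non-zero entries. It distributes this budget greedily, and its authors' main theorem states that doing so loses at most the error of one column. In this paper, we give a short, self-contained proof of this theorem. We first charge every non-zero entry a single fixed price, which leaves the ranking of the greedy moves unchanged. We then observe that the greedy rule cannot step past the last minimum of a column. The proof uses no convex hull, no exchange argument and no ordering of the successive gains, and it does not need the intermediate solutions to be optimal. It also yields the best possible constant in the bound.

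## 1 Introduction

Many problems ask to share a budget among independent parts, each of which has a smaller error when it receives more. For example,

- in hyperspectral unmixing, non-zero abundances are shared among pixels (Nadisic et al., 2022);
- in source coding, bits are shared among quantizers (Shoham and Gersho, 1988).

The first example is a sparse nonnegative least squares (NNLS) problem. Given $A\in\mathbb R^{m\times r}$, $B\in\mathbb R^{m\times n}$ and an integer $q\ge 0$, it reads

$$
\min_{X\ge 0}\ \|B-AX\|_F^2\quad\text{such that}\quad \|X\|_0\le q, \tag{1}
$$

where $\|X\|_0$ counts the non-zero entries of $X$.

### 1.1 Sparsity and the selection problem

Salmon (Nadisic et al., 2022) handles (1) in two steps. The first computes, for each column $j\in\{1,\dots,n\}$ and each level $i\in\{0,\dots,r\}$, the squared error $C(i,j)\ge 0$ of a fit of $B(:,j)$ with at most $i$ non-zero coefficients. The second, the *selection step*, picks a level $k_j$ for each column. It addresses the problem

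$$
\min_{k\in\{0,\dots,r\}^n}\ f(k)=\sum_j C(k_j,j)\quad\text{such that}\quad |k|=\sum_j k_j\le q. \tag{2}
$$

Nadisic et al. write (2) with binary variables, where $z_{i,j}=1$ if and only if $k_j=i$. Their Theorem 1 says that the selection step misses the optimal value of (2) by at most $\max_j\|C(:,j)\|_\infty$.

The difficulty is that the columns of $C$ need not be convex in $i$. The greedy rule may therefore skip levels, and a competing solution is free to use them.

### 1.2 Contribution and outline of the paper

We give a simpler proof of this theorem, based on two observations:

1. Adding $\lambda i$ to $C(i,j)$ lowers all gains per entry by $\lambda$. We can thus make the smallest best gain along the run equal to zero.
2. A best move with nonnegative gain never passes the last minimizer of its column, because stopping there would save more with fewer entries.

Section 2 reviews the existing arguments and says what we borrow from them. Section 3 recalls the selection step and proves the theorem. Section 4 gives two examples, and Section 5 concludes.

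## 2 Related work

Problem (2) is a multiple-choice knapsack problem; see Kellerer et al. (2004, Chapter 11). Analyses of greedy knapsack algorithms, ours included, charge the loss to the first best move that does not fit, an idea going back to Dantzig (1957). They differ in how they control the solution built before that move. We describe three approaches. None of their results is assumed in Section 3.

### 2.1 The original proof

Nadisic et al. (2022) claim that, until the budget interferes, every iterate is optimal for the number of entries it uses. They then compare the optimal values of (2) for three budgets. The claim is true, but it holds the whole difficulty. It is justified only by a brief appeal to separability and monotonicity, which does not address competitors that lower some columns in order to raise others. Either of the next two approaches can supply the missing argument.

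### 2.2 Convex hulls

The standard knapsack approach goes through a continuous relaxation (Sinha and Zoltners, 1979; Zemel, 1980). Pawlewicz (2026, Proposition 3) gives a concise recent version. To apply it to Salmon, one replaces each column by its lower convex envelope. One then checks that the moves, which are chosen from the original columns, follow the pieces of these envelopes in order of non-increasing gain. Finally, an exchange argument shows that any prefix of this order solves the relaxation for its own budget.

### 2.3 Lagrange multipliers

Everett (1963) observed that, for $\lambda\ge0$, a minimizer of $f(k)+\lambda|k|$ is optimal for its own budget. Fox (1966) used multipliers to analyze incremental allocation. Non-convex error curves were treated in bit allocation by Shoham and Gersho (1988), who vary the multiplier, and by Westerink et al. (1988), who follow the steepest slope.

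This is the closest earlier work. Transposed to Salmon, it gives the shortest complete proof previously known to us, in which the multiplier follows the current best gain. At each iteration, one shows that the new iterate is a minimizer for the old multiplier, that the multiplier does not increase, and that the iterate remains a minimizer for the new multiplier.

We keep Everett's one-line inequality, which is (3) below, and remove this three-part induction. Our proof has one multiplier, never shows that the gains decrease, and needs only an upper bound on the levels of the earlier iterates. The device of shifting all ratios so that the critical one becomes zero is also classical; Karp (1978) uses it for minimum mean cycles. Our contribution is to combine it with the second observation of Section 1.2.

## 3 Proving near-optimality of the selection step

In this section, we first restate the selection step, and then prove its guarantee.

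### 3.1 The selection step

A *move* from $k$ raises one coordinate $k_j$ to a level $i>k_j$. Its *length* is $\delta=i-k_j$, its *saving* is $C(k_j,j)-C(i,j)$, and its *gain* is its saving divided by its length. The move *fits* if $|k|+\delta\le q$.

> **Algorithm 1: the selection step of Salmon**
>
> **Input:** cost matrix $C$, budget $q$.
>
> 1. Set $k\leftarrow 0$.
> 2. While some move that fits has positive gain, make a move of largest gain among those that fit. Ties are broken arbitrarily.
> 3. Return $k_{Sal}=k$.

**Remark 1.** Nadisic et al. store the gains in a matrix $\mathcal G$ and set to zero those of the moves that do not fit. The budget test in their pseudocode appears to be misprinted, as its index range covers the moves that do fit. Algorithm 1 follows the description in their text, on which their proof also relies.

### 3.2 Key contribution: a proof with a single shift

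**Theorem 1 (Near-optimality of the selection step; Nadisic et al., 2022).** *Let the cost matrix $C\geq 0$ have non-increasing columns. If*

- *$k^*$ is an optimal solution of (2), and*
- *$k_{Sal}$ is the output of Algorithm 1,*

*then*

$$
f(k^*)\ \le\ f(k_{Sal})\ \le\ f(k^*)+\max_j\|C(:,j)\|_\infty .
$$

*Proof.* The first inequality holds because $k_{Sal}$ is feasible.

Let $\gamma(k)$ be the largest gain of a move from $k$, whether or not it fits, or $0$ if no gain is positive. Let $\bar k$ be the first iterate at which the algorithm stops or makes a move of gain less than $\gamma$. Later moves only decrease $f$, so we cut the run at $\bar k$ and bound $f(\bar k)$.

Let $\lambda\ge 0$ be the smallest value of $\gamma$ along this run, $\bar k$ included, and set

$$
D(i,j)=C(i,j)+\lambda i .
$$

Replacing $C$ by $D$ subtracts $\lambda$ from every gain. Hence, measured with $D$,

- **(a)** every move of the run has the largest gain among all moves, and this gain is nonnegative;
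- **(b)** at some iterate of the run, no move has positive gain.

Fix a column $j$, and let $p$ be the largest minimizer of $D(:,j)$. The run never takes $k_j$ from a level $a\le p$ to a level $b>p$. Indeed, we would have $D(p,j)<D(b,j)\le D(a,j)$, so going from $a$ to $p$ would be a shorter move with a larger saving, contradicting (a).

At the iterate in (b), we thus have $k_j\le p$. There $k_j$ minimizes $D(:,j)$, since otherwise the move to $p$ would have positive gain. By (a), no move of the run increases $D$, so $\bar k_j$ also minimizes $D(:,j)$. Summing $D(\bar k_j,j)\le D(k^*_j,j)$ over $j$ gives

$$
f(\bar k)-f(k^*)\ \le\ \lambda\,(|k^*|-|\bar k|)\ \le\ \gamma(\bar k)\,(q-|\bar k|). \tag{3}
$$

We now return to the costs $C$. If $\gamma(\bar k)=0$, we are done. Otherwise, a move of gain $\gamma(\bar k)$ from $\bar k$ does not fit, by the choice of $\bar k$, so its length $\delta$ exceeds $q-|\bar k|$. The right-hand side of (3) is then less than its saving $\gamma(\bar k)\,\delta$, which is at most $\max_j\|C(:,j)\|_\infty$ because $C\ge0$. ∎

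Note that the proof never uses the monotonicity of the columns. Inequality (3) also gives a sharper constant, and the claim on which the original proof rests is now a consequence.

**Corollary 1.** *Under the assumptions of Theorem 1,*

$$
f(k_{Sal})-f(k^*)\ \le\ \Big(1-\frac1r\Big)\max_j\big(C(0,j)-C(r,j)\big).
$$

*Moreover, every iterate $k$ up to and including $\bar k$ is optimal for the budget $|k|$.*

*Proof.* If $\gamma(\bar k)=0$, the bound follows from (3). Otherwise, in the last paragraph of the proof above, integrality gives $q-|\bar k|\le\delta-1\le(1-1/r)\,\delta$, and a move in column $j$ saves at most $C(0,j)-C(r,j)$.

For the second statement, the moves leading to $k$ form a complete run of Algorithm 1 with budget $|k|$. For that run, $\bar k=k$ and the right-hand side of (3) is zero. ∎

## 4 Examples

In this section, we follow the proof on a small instance, and then show that Corollary 1 is tight.

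### 4.1 Example 1: the shift on two columns

Let $r=n=q=2$, with $C(:,1)=(5,1,0)$ and $C(:,2)=(6,6,0)$. The first move has gain $4$ and leads to $(1,0)$. The best move from there raises column 2 to level 2. It has gain $3$ and does not fit, so $\bar k=(1,0)$ and $\lambda=3$. The shifted columns are

$$
D(:,1)=(5,4,6),\qquad D(:,2)=(6,9,6),
$$

and $\bar k$ minimizes both. The algorithm ends at $(2,0)$ with error $6$, whereas the optimum is $(0,2)$ with error $5$.

Here the last move uses up the budget exactly, yet the output is not optimal. Nadisic et al. propose this event as a test of optimality. By Corollary 1, the test is valid under the additional condition $k_{Sal}=\bar k$, that is, when the budget never forced a move of smaller gain.

### 4.2 Example 2: tightness of the constant

Let $n=2$, $q=r\ge2$ and $0<\varepsilon<1$, with

$$
C(:,1)=(1+\varepsilon,0,\dots,0),\qquad C(:,2)=(r,\dots,r,0).
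$$

The algorithm raises column 1 to level 1 and stops, with error $r$. The optimum is $(0,r)$, with error $1+\varepsilon$. The loss is $r-1-\varepsilon$, while Corollary 1 allows $r-1$. Letting $\varepsilon\to0$ shows that the factor $1-1/r$ cannot be lowered for Problem (2).

## 5 Conclusion

In this paper, we proved the near-optimality of the selection step of Salmon directly from its greedy rule. After one shift of the costs, the run cannot pass the last minimum of any column, and at some point it has nothing left to gain. Every column is then at its minimum, and summing over the columns bounds the loss by the saving of one move. The argument holds for every tie-breaking rule and gives the sharp factor $1-1/r$.
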